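# A sharp ball comparison of two sixth order algorithms at the largest zero of a real-rooted polynomial

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Argyros, Argyros, Argyros and George compared the Newton–Jarratt and Esmaeili–Ahmadi algorithms, and in most of their examples certified a ball about ten times larger for the second. We determine how far both balls can be enlarged for a class of real equations, and find the opposite ranking. Let $f$ be a real polynomial of degree at least two with only real critical points, let $c$ be the largest of them, and let $x^*>c$ be a zero. The Newton–Jarratt algorithm converges from every point of $(c,\infty)$, so its radius is exactly $x^*-c$. A sharp sixth order error bound holds from the first iterate on. The radius of the Esmaeili–Ahmadi algorithm is at most $0.76988\ldots\,(x^*-c)$, with equality only for quadratics, and the ratio of the two radii can be arbitrarily small. The global convergence extends to increasing convex $C^1$ functions on a right half-line whose inverse satisfies a $2\times2$ matrix concavity inequality. Convexity alone does not suffice.

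*2010 Mathematics Subject Classification.* 65H05, 65H04, 26A51.

*Key words and phrases.* Jarratt's method, ball of convergence, global convergence, matrix concave function.

## 1. INTRODUCTION

Let $F$ be a continuously differentiable operator between Banach spaces, and let $x^*$ be a simple solution of

$$F(x)=0. \tag{1.1}$$

Two sixth order algorithms for approximating $x^*$ were compared in [2]. With $T_n=3F'(y_n)-F'(x_n)$, they read

$$\begin{aligned} y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n)\\ z_n&=x_n-\tfrac12T_n^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n)\\ x_{n+1}&=z_n-2T_n^{-1}F(z_n)\end{aligned} \tag{1.2}$$

and

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n)\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23T_n^{-1}F(x_n)\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43T_n^{-1}F(z_n).\end{aligned} \tag{1.3}$$

The first is due to Cordero et al. [3] and adds a substep to Jarratt's method [8]. The second is due to Esmaeili and Ahmadi [5]. We have corrected a misprint in its second line in [2].

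In Examples 3.1–3.3 of [2], the radius certified for (1.3) is eight to twelve times the one certified for (1.2). These radii, like those in later comparisons of the same kind [13, 14], come from sufficient conditions. They do not tell how much room for improvement is left, or which algorithm has the larger ball.

We therefore study the true radii. Let $R_1^*$ be the supremum of all $r$ such that (1.2) is well defined and converges to $x^*$ whenever $\|x_0-x^*\|<r$. Define $R_2^*$ in the same way for (1.3). The iterates may leave the ball. Invariant balls, which are those used in [2], are treated in Remark 2.1.

Our class of real equations contains all polynomials of degree at least two with only real zeros and a simple largest zero $x^*$. If $c$ is the largest critical point, we prove that

$$R_1^*=x^*-c,\qquad R_2^*\le\kappa\,(x^*-c),\qquad \kappa=0.76988\ldots,$$

and that the algebraic number $\kappa$ is best possible. The first radius is as large as it can be for any algorithm that inverts $F'(x_0)$. The gap can be infinite when there is no critical point. For $f(x)=e^x-1$, algorithm (1.2) converges from every real starting point, whereas (1.3) diverges to $-\infty$ from every $x_0\le-2$.

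The closest earlier results concern one-point methods. Global convergence is classical for Newton's method under convexity [12]. It is also known for the methods of Laguerre, Halley and their relatives, under real-rootedness or sign conditions on derivatives [4, 6, 11, 12]. On quadratics, Jarratt's method equals two Newton steps, and its complex dynamics are studied in [1]. We know of no earlier global theorem for Jarratt's method or for (1.2) that covers real-rooted polynomials of all degrees. The difficulty is that $T_n$ is a difference of derivatives and can vanish even when $f$ is increasing and convex. We control it by a divided difference inequality of the type introduced by Kraus [9] for matrix convex functions.

Section 2 contains the theorems. Section 3 gives examples, some of which show the limits of the hypotheses, and Section 4 concludes.

## 2. BALL CONVERGENCE

We begin with algorithm (1.2). In this section $F=f$ is a real function, $N(x)=x-f(x)/f'(x)$, and square brackets denote divided differences. Let $\Omega=(c,\infty)$, where $-\infty\le c<\infty$. We refer to the following as conditions (H).

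**(h1)** The function $f\in C^1(\Omega)$ is convex, $f'>0$, and $f(x^*)=0$ for some $x^*\in\Omega$.

Then $g=f^{-1}$ is increasing, concave and $C^1$ on the interval $J=f(\Omega)$, which is unbounded above.

**(h2)** For all distinct $w_0,w_1,w_2\in J$,

$$g[w_0,w_1,w_2]^2\le g[w_0,w_1,w_1]\;g[w_0,w_2,w_2]. \tag{2.4}$$

Only values of $f$ and $f'$ enter these conditions. Since $g$ is concave, (h2) says that the matrix $(-g[w_0,w_i,w_j])_{i,j=1,2}$ is positive semidefinite.

Let $\mathcal P$ be the class of functions $f:\mathbb R\to\mathbb R$ such that

$$f'(x)=Ce^{bx}\prod_{i=1}^m(x-c_i),\qquad C>0,\quad b\ge0,\quad c_i\in\mathbb R,\quad b+m>0, \tag{2.5}$$

and $f$ has a zero $x^*>c$. Here $c=\max c_i$, and $c=-\infty$ if $m=0$. By Rolle's theorem, $\mathcal P$ contains the real-rooted polynomials described in the Introduction, up to a sign that affects neither algorithm.

**Lemma 2.1.** *Suppose that (h1) holds, $f\in C^4(\Omega)$, $f''>0$, and $3g''g^{(4)}\ge4(g''')^2$ on $J$. Then (h2) holds. In particular, every $f\in\mathcal P$ satisfies (H) on $(c,\infty)$.*

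*Proof.* The differential inequality says that $v=(-g'')^{-1/3}$ is concave. Fix distinct $w_0,w_1,w_2\in J$ and real $\lambda_1,\lambda_2$. For every $C^2$ function $\phi$,

$$\sum_{i,j=1}^2\lambda_i\lambda_j\,\phi[w_0,w_i,w_j]=\int K\phi'',\qquad K=\lambda_1^2M_1+2\lambda_1\lambda_2M+\lambda_2^2M_2 .$$

Here $M$ is the continuous hat function with knots $w_0,w_1,w_2$ and integral $1/2$. The function $M_i(w)$ equals $|w-w_0|/(w_i-w_0)^2$ between $w_0$ and $w_i$, and is zero elsewhere. We must show that $\int Kv^{-3}\ge0$.

Up to finitely many points, the set $\{K<0\}$ is an interval or is empty. Indeed, if $w_0$ is the middle knot, then between the outer knots $K$ is continuous, affine on each side of $w_0$, and nonnegative at both ends. Otherwise we may assume by symmetry that $w_0<w_1<w_2$. Then $K$ is a multiple of $w-w_0$ on $(w_0,w_1)$, has a nonpositive jump at $w_1$, and is affine on $(w_1,w_2)$. The claim follows in both cases.

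If the set is empty, we are done. If not, let $v_0$ be the affine function that agrees with $v$ at its two endpoints. By concavity, $v\ge v_0>0$ on this interval and $0<v\le v_0$ on the rest of $J$. A function with second derivative $v_0^{-3}$ has second divided differences $1/(2v_0(w_0)v_0(w_i)v_0(w_j))$. Hence

$$\int Kv^{-3}\ge\int Kv_0^{-3}=\frac1{2v_0(w_0)}\Big(\frac{\lambda_1}{v_0(w_1)}+\frac{\lambda_2}{v_0(w_2)}\Big)^2\ge0 .$$

Now let $f\in\mathcal P$ and put $\ell=f''/f'=b+\sum_i(x-c_i)^{-1}$. On $\Omega$ we have $\ell>0$, $0\le-\ell'\le\ell^2$ and $\ell''\ge0$. In particular (h1) holds. At the point $f(x)$,

$$g''=-\frac{\ell}{(f')^2},\qquad g'''=\frac{2\ell^2-\ell'}{(f')^3},\qquad g^{(4)}=-\frac{6\ell^3-7\ell\ell'+\ell''}{(f')^4}.$$

Therefore

$$(f')^6\big(3g''g^{(4)}-4(g''')^2\big)=2\ell^4+3\ell\ell''+|\ell'|\,(5\ell^2-4|\ell'|)>0 .\qquad\square$$

The next lemma is classical in Löwner's theory [10]. We include a proof because $f$ is only assumed to be $C^1$.

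**Lemma 2.2.** *Under (H), we have $f[x,y]^2\ge f'(x)f'(y)$ for all $x,y\in\Omega$, and $(f')^{-1/2}$ is convex.*

*Proof.* Let $\beta=\lim_{w\to\infty}g'(w)\ge0$. As $w_0\to\infty$,

$$-w_0\,g[w_0,w_i,w_j]\longrightarrow g[w_i,w_j]-\beta .$$

So the matrix $(g[w_i,w_j]-\beta)$ is positive semidefinite, and hence so is $(g[w_i,w_j])$. This gives $g[w_1,w_2]^2\le g'(w_1)g'(w_2)$. Taking reciprocals proves the first assertion.

If $v=(f')^{-1/2}$ were not convex, there would be $x<y$ such that $v$ lies strictly above its chord on $(x,y)$. Integrating $f'=v^{-2}$ would give $f[x,y]<1/(v(x)v(y))$, contrary to the first assertion. $\square$

We can now state the main result for algorithm (1.2).

**Theorem 2.1.** *Suppose that conditions (H) hold, and let $x_0$ be any point of $\Omega$. Then algorithm (1.2) is well defined in $\Omega$, and for each $n\ge0$*

$$T_n\ge2f'(z_n)>0, \tag{2.6}$$

$$x^*\le x_{n+1}\le z_n\le N(x_n). \tag{2.7}$$

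*Moreover, $x_1\ge x_2\ge\cdots$ and $\lim_{n\to\infty}x_n=x^*$.*

*Proof.* Consider one iteration from $x\in\Omega$, and write $y,z,T,x^+$ for the quantities it produces. We may assume $x\ne x^*$. Put $u=f(x)/f'(x)$ and $\epsilon=\operatorname{sign}u$. Convexity gives $N(x)\ge x^*$. The point $y$ lies between $x$ and $N(x)$, so $y\in\Omega$. Set

$$D=\frac{f'(x)}{f'(y)},\qquad k=\frac{f'(x)}{f[x,y]},\qquad a=1-\frac{f(y)}{f(x)}=\frac2{3k},\qquad \varphi=\frac{N(x)-x^*}{u}.$$

Then $\epsilon\varphi\ge0$, and $k^2\le D$ by Lemma 2.2. The inequality $T>0$ is equivalent to $D<3$, and in that case

$$z=x-su,\qquad s=\frac{3+D}{2(3-D)}=1+\frac{3(D-1)}{2(3-D)}. \tag{2.8}$$

*The second substep.* We show that $D<3$ and $x^*\le z\le N(x)$. This is clear if $D=1$. Let $D\neq1$. Since $f'$ is continuous and nondecreasing, both $k-1$ and $D-1$ are nonzero and have sign $\epsilon$.

The function

$$G(\sigma)=\frac{x-g((1-\sigma)f(x))}{u}$$

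arises from $g$ by affine changes of variables, so it also satisfies (2.4). We have

$$G(0)=0,\quad G'(0)=1,\quad G(a)=\tfrac23,\quad G'(a)=D,\quad G(1)=1+\varphi .$$

For $a\ne1$ it follows that

$$G[1,0,0]=\varphi,\qquad G[1,0,a]=\frac{\varphi-(k-1)}{1-a},\qquad G[1,a,a]=\frac{\varphi-(k-1)-(1-a)(D-k)}{(1-a)^2}.$$

Inequality (2.4) at the nodes $1,0,a$ therefore becomes

$$\varphi\,\Delta(D)\ge1,\qquad\text{where}\quad \Delta(E)=\frac{k-1-(1-a)(E-k)}{(k-1)^2}. \tag{2.9}$$

If $a=1$, then $\varphi=k-1$ and (2.9) holds with equality. In all cases $\varphi\ne0$ and $\epsilon\Delta(D)\ge1/|\varphi|$.

The interval $[k^2,D]$ does not contain $1$. On this interval define

$$\Theta(E)=\frac{2(3-E)}{3(E-1)}-\Delta(E).$$

Using $ak=2/3$, we find

$$\Theta(k^2)=\frac{k-1}{3(k+1)},\qquad \Theta'(E)=\frac{1-a}{(k-1)^2}-\frac4{3(E-1)^2}.$$

If $\epsilon=1$, then $1-a>1/3$ and $E-1\ge k^2-1\ge2(k-1)>0$, so $\Theta'>0$. If $\epsilon=-1$, then $1-a<1/3$ and $0<1-E\le1-k^2\le2(1-k)$, so $\Theta'<0$. In both cases $\epsilon\Theta(D)\ge\epsilon\Theta(k^2)>0$. Together with (2.9), this gives

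$$\frac{2(3-D)}{3|D-1|}>\frac1{|\varphi|}.$$

Hence $D<3$, and (2.8) yields $0<\epsilon(s-1)<|\varphi|$. Multiplying by $|u|$, we obtain $0<N(x)-z<N(x)-x^*$.

*The third substep.* We show that $f'(z)\le T/2$. If $s\le2/3$, then $D<1$, so $u<0$ and $z\le y$. In this case $f'(z)\le f'(y)\le T/2$.

Let $s>2/3$ and $r=\sqrt D$. By Lemma 2.2, the function $\sigma\mapsto(f'(x)/f'(x-\sigma u))^{1/2}$ is convex on $[0,s]$. It equals $1$ at $0$ and $r$ at $2/3$. Thus

$$\Big(\frac{f'(x)}{f'(z)}\Big)^{1/2}\ge1+\frac32(r-1)s=\frac{3r^3-7r^2+9r+3}{4(3-r^2)}>0 .$$

For $r>0$ we also have

$$(3r^3-7r^2+9r+3)^2-32r^2(3-r^2)=3(r-1)^2(3r^4-8r^3+26r^2+24r+3)\ge0 .$$

The two sign assertions hold because $3r^2-7r+9$ and $3r^2-8r+26$ have no real zeros. Consequently

$$\frac{f'(x)}{f'(z)}\ge\frac{2r^2}{3-r^2}=\frac{2f'(x)}T,$$

which proves (2.6). By convexity,

$$0\le f(z)\le f'(z)(z-x^*)\le\tfrac12T(z-x^*).$$

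So $x^*\le x^+\le z$, and (2.7) follows by induction.

For $n\ge1$ we now have $x^*\le x_{n+1}\le N(x_n)\le x_n$. The limit of the sequence is a fixed point of $N$ in $[x^*,\infty)$, so it is $x^*$. $\square$

On the class $\mathcal P$ this gives the exact radius, and the error can be bounded without any smallness assumption.

**Theorem 2.2.** *Let $f\in\mathcal P$ and $\gamma=f''(x^*)/(2f'(x^*))$. Then $R_1^*=x^*-c$. Let $\{x_n\}$ be generated by (1.2) from any $x_0>c$, and put $e_n=x_n-x^*$. For each $n\ge1$, and also for $n=0$ if $x_0\ge x^*$,*

$$z_n\le N(N(x_n))\qquad\text{and}\qquad 0\le e_{n+1}\le2\gamma^5e_n^6 . \tag{2.10}$$

*The constant $2$ is best possible on $\mathcal P$. If $f$ is a polynomial of degree $d$, then also $e_{n+1}\le(1-1/d)^2e_n$ for these $n$.*

*Proof.* The algorithm converges on $(c,\infty)$ by Lemma 2.1 and Theorem 2.1. If $c$ is finite, it is undefined at $x_0=c$. This gives $R_1^*$.

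Let $x>x^*$, and keep the notation of the previous proof. The function $\ell=f''/f'$ is nonincreasing, so

$$e^{-2\gamma(w-t)}\le\frac{f'(t)}{f'(w)}\le e^{-\ell(w)(w-t)}\qquad(x^*\le t\le w). \tag{2.11}$$

Integrating the upper bound with $w=x$ gives $u\,\ell(x)\le1$. Define

$$\psi(\sigma)=\frac{f'(x-\sigma u)}{f'(x)}=e^{-bu\sigma}\prod_i(1-a_i\sigma),\qquad a_i=\frac u{x-c_i}\in(0,1),$$

and put $E_j=(-1)^j\psi^{(j)}(0)/j!$. By Leibniz' rule, $(-1)^j\psi^{(j)}\ge0$ on $[0,1]$ for all $j$. Hence $|\psi^{(j)}|\le j!E_j$ there. Moreover,

$$E_1=u\,\ell(x)\le1,\qquad 2E_2\le E_1^2,\qquad 3E_3\le E_1E_2 .$$

The last two inequalities hold for elementary symmetric functions of nonnegative numbers. They extend to $b>0$ because $e^{-bu\sigma}=\lim_{\nu\to\infty}(1-bu\sigma/\nu)^\nu$.

Put $p=T/(2f'(x))=(3\psi(2/3)-1)/2\in(0,1]$ and $\mu=(1-p)/2$. Then

$$N(x)-z=\frac\mu p\,u,\qquad N(x)-N(N(x))=\frac{1-\int_0^1\psi}{\psi(1)}\,u. \tag{2.12}$$

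We need three estimates. Taylor's formula gives

$$\mu=\tfrac34\big(1-\psi(\tfrac23)\big)\ge\tfrac34\big(\tfrac23E_1-\tfrac49E_2\big)\ge\tfrac13E_1 .$$

Linear extrapolation from the nodes $0$ and $2/3$ gives

$$\psi(1)-p=\tfrac13\psi[0,\tfrac23,1]=\tfrac13\big(E_2+\tfrac23\psi[0,0,0,\tfrac23]+\psi[0,0,\tfrac23,1]\big)\ge\tfrac13\big(E_2-\tfrac53E_3\big)\ge\tfrac4{27}E_2 .$$

Radau's formula $\int_0^1\psi=\frac14\psi(0)+\frac34\psi(\frac23)+\frac1{216}\psi'''(\eta)$, with some $\eta\in[0,1]$, gives

$$1-\int_0^1\psi\le\mu+\tfrac1{36}E_3 .$$

Combining these, we get

$$p\Big(1-\int_0^1\psi\Big)\le p\mu+\tfrac1{36}E_3\le p\mu+\tfrac4{81}E_1E_2\le\mu\,\psi(1).$$

By (2.12), $z\le N(N(x))$. We have also shown that $p\le\psi(1)$, that is, $T/2\le f'(N(x))$.

For $w\ge x^*$, the lower bound in (2.11) yields

$$N(w)-x^*=\int_{x^*}^w\Big(1-\frac{f'(t)}{f'(w)}\Big)dt\le\gamma(w-x^*)^2. \tag{2.13}$$

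Hence $z-x^*\le\gamma^3(x-x^*)^4$, and by (2.11) again

$$x^+-x^*\le\int_{x^*}^z\Big(1-\frac{f'(t)}{f'(N(x))}\Big)dt\le2\gamma\,(N(x)-x^*)(z-x^*)\le2\gamma^5(x-x^*)^6 .$$

For $f(x)=x^2-1$ we have $\gamma=1/2$, $z=N(N(x))$ and $T=2f'(N(x))$. Then $(x^+-1)/(x-1)^6\to1/16=2\gamma^5$ as $x\to1$, so the constant is optimal.

For a polynomial of degree $d$, formula (2.5) gives $f'(t)/f'(w)\ge((t-x^*)/(w-x^*))^{d-1}$ for $x^*\le t<w$. So the integral in (2.13) is at most $(1-1/d)(w-x^*)$. The last assertion now follows from $x^+\le N(N(x))$. $\square$

**Remark 2.1.**

1. Let $f\in C^4$ satisfy (h1) and $f''>0$. Then (h2) holds exactly when $g$ is concave as a function of Hermitian $2\times2$ matrices with spectrum in $J$. Indeed, by Kraus [9] this property is equivalent to the limiting case $w_0=w_1$ of (2.4). By Hansen and Tomiyama [7] it is also equivalent to the differential inequality in Lemma 2.1, which is a variant of their theorem. Thus Theorem 2.1 replaces the scalar concavity of $f^{-1}$, which suffices for Newton's method, by concavity on $2\times2$ matrices. The connection between inverses of real-rooted polynomials and operator monotonicity is due to Uchiyama [15]. Our proofs do not depend on these results.

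2. The comparison also favors (1.2) for invariant balls. Assume (H), and let $I\subset\Omega$ be an interval containing $x^*$ that the first substep of (1.3) maps into itself. This means $N(I)\subset I$. By (2.7), all points $y_n,z_n,x_{n+1}$ of (1.2) then stay in $I$ whenever $x_0\in I$. Hence, under (H), every ball that is invariant for the substeps of (1.3) is an invariant ball of convergence for (1.2).

3. The convergence in Theorem 2.1 also holds for Jarratt's method $x_{n+1}=z_n$. It persists if the last substep of (1.2) is repeated any number of times with the same $T_n$, since (2.6) gives $x^*\le w-2f(w)/T_n\le w$ for $w\in[x^*,z_n]$.

We turn to algorithm (1.3), whose iteration map we denote by $\Psi$. Assume (h1) and let $c<x<x^*$. Put

$$U=-\frac{f(x)}{f'(x)}>0,\qquad y=x+U,\qquad q=\frac{f'(x)}{f'(y)}\in(0,1],\qquad \tau=\frac q{3-q},\qquad\chi(\tau)=\frac{2(1+\tau)}{1+4\tau}.$$

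The last two substeps become

$$z=x+\tfrac23(1+\tau)U,\qquad \Psi(x)-x=\frac{(1+4\tau)U}3\Big(\chi(\tau)-\frac{f(z)}{|f(x)|}\Big). \tag{2.14}$$

For $\tau>0$ we have $\chi<2$ and $-6<\chi'<0$.

The map $\Psi$ is continuous on $(c,x^*)$. As $x\uparrow x^*$, we have $\tau\to1/2$ and $z-x^*=o(x^*-x)$. So $\Psi(x)>x$ for $x$ just below $x^*$. The intermediate value theorem now shows:

$$\text{if } f(z)>\chi(\tau)|f(x)|,\ \text{ then }\Psi(x)<x\text{ and }\Psi\text{ has a fixed point in }(x,x^*). \tag{2.15}$$

Such a fixed point is not a zero of $f$, and it forces $R_2^*<x^*-x$.

Let $\xi$ be the unique positive zero of

$$Q(x)=2x^8+11x^6+35x^4+17x^2-1,$$

and set $\kappa=1-\xi=0.76988\ldots$. Since $Q(0.23)<0<Q(0.231)$, we have $0.23<\xi<0.231$.

**Theorem 2.3.** *Let $f\in\mathcal P$ have at least one critical point. Then*

$$R_2^*\le\kappa\,(x^*-c)=\kappa R_1^*,$$

*with equality if and only if $f$ is a quadratic polynomial.*

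*Proof.* The algorithm and the class $\mathcal P$ are invariant under increasing affine changes of $x$ and under multiplication of $f$ by a positive constant. So we may take $c=0$ and $x^*=1$.

*The quadratic case.* For $f(x)=x^2-1$ and $x\ne0$, substitution in (1.3) gives

$$z=\frac{3x^2+1}{x(x^2+3)}=1-\frac{(x-1)^3}{x(x^2+3)},\qquad \Psi(x)=\frac{z(3-z^2)}2=x+\frac{(1-x^2)\,Q(x)}{2x^3(x^2+3)^3}. \tag{2.16}$$

Thus $\xi$ is a fixed point. For $\xi<x<1$ we have $x<\Psi(x)<1$, so the iterates increase to $1$. For $1<x<2$ we have $3/4<z<\Psi(x)<1$, and the previous case applies. Hence $R_2^*=1-\xi$.

Mark by a bar the quantities in (2.14) for this quadratic at $x=\xi$. Then

$$2.04<\bar U=\frac{1-\xi^2}{2\xi}<2.06,\qquad \bar q=\frac\xi{\bar y}=\frac{2\xi^2}{1+\xi^2}<0.102,\qquad \frac{\bar z^2-1}{1-\xi^2}=\chi(\bar\tau). \tag{2.17}$$

*The other cases.* Suppose that $f$ is not quadratic. We verify the hypothesis of (2.15) at $x=\xi$. By (2.5), the function

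$$h(t)=\frac{\xi f'(t)}{t f'(\xi)}$$

is strictly increasing and log-concave on $(0,\infty)$, and $h(\xi)=1$. Hence

$$U=\frac1\xi\int_\xi^1t\,h(t)\,dt=(1+\delta)\bar U\qquad\text{for some }\delta>0 .$$

In particular $z>1$. Since $h$ is increasing,

$$\frac{f(z)}{|f(\xi)|}=\frac{\int_1^zt\,h(t)\,dt}{\int_\xi^1t\,h(t)\,dt}\ge\frac{z^2-1}{1-\xi^2}.$$

It therefore suffices to prove that

$$\frac{z^2-1}{1-\xi^2}>\chi(\tau). \tag{2.18}$$

If $\delta\ge0.1$, then $z>0.23+\frac23(1.1)(2.04)=1.726$. The left side of (2.18) then exceeds $2$, and we are done.

Let $\delta<0.1$ and $\beta=\ln h(1)/(1-\xi)$. By log-concavity,

$$h(t)\ge e^{\beta(t-\xi)}\ge1+\beta(t-\xi)\quad(\xi\le t\le1),\qquad h(t)\le e^{\beta(t-\xi)}\quad(t\ge1).$$

The mean of $t$ on $[\xi,1]$ with weight $t$ is at least $2/3$. Hence $\delta\ge\beta(2/3-\xi)\ge0.4\beta$, and so $\beta U\le2.5\,\delta\,(1.1)(2.06)<5.7\,\delta$.

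Since $1<\bar y\le y\le(1+\delta)\bar y$ and $q=\xi/(y\,h(y))$, we obtain

$$\bar q\ge q\ge\bar q\,e^{-\delta-\beta U}\ge\bar q\,(1-6.7\,\delta).$$

The derivative of $q/(3-q)$ is less than $0.36$ on $[0,0.102]$. Therefore

$$0\le\bar\tau-\tau\le(0.36)(0.102)(6.7)\,\delta<\delta/4 .$$

It follows that

$$z-\bar z=\tfrac23\bar U\big(\delta(1+\tau)-(\bar\tau-\tau)\big)\ge\tfrac12\bar U\delta>\delta .$$

Using $\bar z>1$, (2.17) and $|\chi'|<6$, we conclude that

$$\frac{z^2-1}{1-\xi^2}>\chi(\bar\tau)+2\delta>\chi(\bar\tau)+6(\bar\tau-\tau)\ge\chi(\tau).$$

This proves (2.18), and hence $R_2^*<1-\xi$. $\square$

## 3. NUMERICAL EXAMPLES

**Example 3.1.** Let $f(x)=x^2-1$. Algorithm (1.2) converges to $1$ from every $x_0>0$. Algorithm (1.3) fails on whole intervals, even to the right of the zero.

To see this, note that $1/(3|x|)\le|z|\le3/|x|$ by (2.16). It follows that

$$|\Psi(x)|\ge\frac1{108|x|^3}\quad\Big(0<|x|\le\frac1{25}\Big),\qquad 0<|\Psi(x)|\le\frac{9}{2|x|}\quad(|x|\ge3).$$

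So $0<|\Psi(\Psi(x))|\le486|x|^3\le0.78|x|$ for $0<|x|\le1/25$. If $0<|x_0|\le1/25$ or $|x_0|\ge113$, then every second iterate tends to $0$, and the others tend to infinity in modulus.

**Example 3.2.** Let $f(x)=x^d-1$ with $d\ge2$. Then $R_1^*=1$. At $x=25^{-1/d}$, formula (2.14) gives $z>x(1+16/d)$, so $f(z)>81/25-1>2|f(x)|$. By (2.15),

$$R_2^*<1-25^{-1/d}<\frac{\ln25}d .$$

Thus $R_2^*/R_1^*$ can be arbitrarily small for polynomials in $\mathcal P$.

For $f(x)=e^x-1$ we have $R_1^*=\infty$. If $x\le-2$, then (2.14) gives $z>x+\frac23(e^{-x}-1)>2$, so $\Psi(x)<x$. From any $x_0\le-2$, the iterates of (1.3) decrease. They tend to $-\infty$, because a finite limit would be a fixed point of $\Psi$.

**Example 3.3.** Consider the operator from [2, Example 3.3],

$$F(u_1,u_2,u_3)=\Big(e^{u_1}-1,\ \frac{e-1}2u_2^2+u_2,\ u_3\Big)^T,\qquad x^*=0,$$

now on all of $\mathbb R^3$ with the maximum norm. Both algorithms act coordinatewise. Algorithm (1.2) converges to $x^*$ on the entire half-space $u_2>-1/(e-1)$ and is undefined on its boundary. Theorem 2.3 applies to the second coordinate.

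| Algorithm | Best radius certified in [2] | True radius |
|---|---|---|
| (1.2) | 0.0228 | $1/(e-1)=0.5819\ldots$ |
| (1.3) | 0.2482 | at most $\kappa/(e-1)=0.4480\ldots$ |

TABLE 1. Radii for Example 3.3

**Example 3.4.** Let $f$ satisfy (H), and let $w\in C[0,1]$ take its values in $J$. Define $F(\phi)=f\circ\phi-w$ for $\phi\in C[0,1]$ with $\min\phi>c$. For each $t$, the function $f-w(t)$ satisfies (H). So in (1.2) the operators $F'(\phi_n)$ and $T_n$ are multiplications by positive continuous functions, and are invertible. From any starting function, the iterates $\phi_n$, $n\ge1$, decrease pointwise to $g\circ w$. By Dini's theorem they converge in norm.

**Example 3.5.** Theorems 2.1 and 2.2 cannot be extended in the following three directions. In each case the continuous function $T(x)=3f'(y)-f'(x)$ of (1.2) is positive at $x^*$ and negative at a point to its right. The algorithm is therefore undefined at some starting point in between.

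(a) *Condition (h2) cannot be dropped.* The function $f(x)=e^x+x+12$ satisfies (h1) on $\mathbb R$, so Newton's method converges from every point. At $x=\ln3$ we have $u>4$ and $T<9e^{-8/3}-1<0$.

(b) *Nonreal critical points cannot be allowed in general.* The polynomial $f(x)=x+x^{10}$ is increasing and convex to the right of its only real critical point, and $x^*=0$. At the point where $10x^9=4$, we have $y=\frac{61}{75}x$ and $T=12(61/75)^9-2<0$.

(c) *The zero must be an outer one.* Let $f$ be a polynomial with consecutive real critical points $c_1<x^*<c_2$, and say $f'>0$ between them. As $x$ moves from $x^*$ to $c_2$, the point $y$ moves continuously from $x^*$ to $-\infty$. When $y=c_1$, we have $T=-f'(x)<0$.

## 4. CONCLUSIONS

On the class $\mathcal P$, the Newton–Jarratt algorithm (1.2) converges on the whole interval of monotonicity containing the largest zero, as Newton's method does. From the first iterate on, it obeys a sharp sixth order error bound. When a critical point exists, no refinement of the local analysis can bring the radius of (1.3) above $\kappa$ times that of (1.2), and this constant is attained exactly by quadratics. Radii certified under a common set of conditions can thus rank two algorithms in the wrong order. These results concern real equations and operators that act pointwise. We make no claim for general coupled systems.
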